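# Relative Abundances from Opportunistic Visits with Hidden Site-Dependent Bias: Identifiability and Optimal Rates under Overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

Opportunistic records can be combined with a standardized survey to estimate relative abundances, provided that the observational bias is the product of a species effect and a site effect. This fails when observers divide their effort among habitats differently from one site or year to another. We show that the product assumption can be replaced by an overlap condition when the records are kept visit by visit. In our model, each visit has a hidden vector of detection probabilities, drawn from an unknown site-dependent distribution, and the counts are conditionally independent Poisson variables. Overlap means that the possible detection profiles are the same at all sites and are bounded away from zero.

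Under overlap, the two datasets identify the relative abundances of all species, including those absent from the standardized scheme. The product structure, which is lost for the counts, holds exactly for certain determinants of co-occurrence matrices. Under a quantitative form of overlap, a contrast of log relative abundances can be estimated from $n$ visits at the rate $n^{-1/2}$ if and only if these determinants give access to it. This is always the case with finitely many hidden visit types. When visits mix generic habitats in continuously varying proportions, it is the case exactly when there are more species than habitats, and otherwise no polynomial rate is possible. Over all profile distributions, the worst-case minimax rate is $\log\log n/\log n$.

## 1 Introduction

Much of the information on wild populations now comes from volunteers, who choose where to go, how long to stay and what to report. A fall in the number of reported woodland birds may mean that the birds have declined, or that the observers have moved to the wetlands. Telling these explanations apart is a central problem in the analysis of opportunistic data (Isaac et al., 2014).

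Giraud et al. (2016) proposed to combine such data with a survey of known effort. They model the mean count of species $i$ at site $j$ in dataset $k$ as $N_{ij}P_{ik}E_{jk}$, where $N_{ij}$ is the abundance. They prove that abundant opportunistic data then reduce the variance considerably, and give access to species that the survey does not monitor. Fithian et al. (2015) independently used a similar proportional-bias assumption for point processes.

As Giraud et al. explain, the product $P_{ik}E_{jk}$ essentially requires that the habitat of each record be known, or that the bias towards habitats be the same at every site. They leave the other cases open. Coron et al. (2018) allow hidden habitats, but they need a given list of habitats with known areas, and observer preferences that are constant in space and time. They single out this constancy as a limitation. Other methods adjust for list length (Szabo et al., 2010), model detection from repeated visits (van Strien et al., 2013), adjust for measured confounders (Fink et al., 2023), or pool point process models over years (Mottier et al., 2026). To our knowledge, none gives guarantees when a species-specific bias is driven by unmeasured variables whose distribution changes freely between sites.

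The purpose of this paper is to determine what can be learned in that situation. We use information that is lost when counts are summed, namely which records come from the same visit. We work with conditionally Poisson counts, fixed numbers of species and sites, and an overlap condition: the same kinds of visits are possible everywhere, in unknown and unrelated proportions, and none is blind to a species. We obtain three results.

1. Overlap identifies the ratio of the relative abundances of any two species, with no model for habitats or observers (Theorem 1). The two gains found by Giraud et al. are then recovered in the limit of abundant opportunistic data (Corollary 4).
2. The product decomposition holds exactly for suitable determinants of co-occurrence matrices. This gives explicit, asymptotically normal estimators of a certain space of contrasts, without knowledge of the habitats or of their number (Theorem 2).
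3. Under quantitative overlap, no other contrast can be estimated at the parametric rate. We also find the minimax rate when the detection profiles fill a convex body, and in the worst case (Theorem 3).

Several ideas from other fields are related to ours. For finite parametric mixtures, Luo and Wei (2019) and Song et al. (2020) separate batch effects from changing proportions of hidden cell types, and Cao and Ma (2025) give optimal rates in a Gaussian model. Here the mixing distribution is nonparametric. The degree-one case of Theorem 2 is close to factorial invariance under selection (Meredith, 1964) and to blind calibration (Balzano and Nowak, 2007). The necessity part of Theorem 3 uses the zero-information method of Chamberlain (1986), together with the moment conditions of functional differencing (Bonhomme, 2012). The logarithmic rates rely on polynomial approximation and moment matching (Wu and Yang, 2020), which Ali (2026) applied to the mean composition of a bivariate Poisson mixture.

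## 2 Statistical modeling

We consider $I\ge2$ species and $J\ge2$ sites, with abundances $N_{ij}>0$. A site may be a place or a period. The quantities of interest are the relative abundances $N_{ij}/N_{i1}$. For nonnegative vectors we write $|x|=\sum_i x_i$ and $u^x=\prod_i u_i^{x_i}$. Products and exponentials of vectors are taken coordinatewise, and $e_i$ is the $i$-th unit vector. The theorems are proved in Appendix A.

### 2.1 Visit modeling

A visit is described by a hidden vector $p\in[0,1]^I\setminus\{0\}$. Its entry $p_i$ is the mean probability that an individual of species $i$ in the site is detected and reported during the visit. Given $p$, a visit $v$ to site $j$ produces a *list* $X_v=(X_{1v},\dots,X_{Iv})$ of independent counts

$$X_{iv}\sim\mathrm{Poisson}(\lambda_i),\qquad \lambda_i=N_{ij}\,p_i. \tag{1}$$

This is the count model of Giraud et al. before summation over the visits. Empty lists are not observed.

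The vectors $p$ of the visits to site $j$ form a Poisson process with intensity $n\mu_j$, independently across sites. Each $\mu_j$ is an unknown finite nonzero measure. The integer $n$ gives the order of magnitude of the dataset and tends to infinity. Since the mass of $\mu_j$ is unknown, so is the effort at each site.

We write $p=qu$. The number $q=|p|$ is the *intensity* of the visit, and the point $u$ of the unit simplex is its *profile*. The profile describes the relative attention given to the species, whether this is due to the habitat, the hour or the observer. Let $\nu_j$ be the image of $\mu_j$ under $p\mapsto u$, and let $K_j$ be its support.

### 2.2 Main modeling assumption

Our main assumption is the following.

> **(O) Overlap.** The sets $K_1,\dots,K_J$ are equal to one unknown set $K$, on which all coordinates are positive.

The frequencies of the profiles may change arbitrarily between sites. So may the distribution of the intensity and its dependence on the profile. We give three examples.

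**Example 1 (finitely many hidden types).** Each visit belongs to one of $H$ types, such as a combination of a habitat and a kind of observer. Each type has its own positive profile. Then (O) holds as soon as every type occurs at every site. For $H=1$ we recover the product model. For $H>1$ we obtain Example 3 of Giraud et al., without their condition that the bias towards habitats be constant across sites.

**Example 2 (visits crossing several habitats).** A visit spends a hidden time $\tau_h$ in habitat $h$, and $p=P\tau$ for an unknown $I\times H$ matrix $P$ with positive entries. The law of $\tau$ depends on the site. Then (O) holds if the support of $\tau/|\tau|$ does not.

**Example 3 (unmeasured covariates).** The profile is proportional to $(P_i\exp\langle\beta_i,z\rangle)_i$, with $P_i>0$. The hidden vector $z$ has a site-dependent law. Its support is the same compact set with nonempty interior at every site.

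**Interpretation.** Overlap is most natural when the sites are successive years in one region, or when the hidden types describe the observers. Suppose instead that the habitat areas $V_{hj}$ differ between sites, and that animals select habitats with weights $S_{ih}$, as in Coron et al. (2018). Our results then apply with $N_{ij}/\sum_hS_{ih}V_{hj}$ in place of $N_{ij}$, so they compare densities within habitats.

### 2.3 Identifiability issues

#### 2.3.1 Expected totals are not enough

Take Example 1 with two types. The expected total count of species $i$ at site $j$ has the form

$$N_{ij}\big(P_i^{(1)}E_j^{(1)}+P_i^{(2)}E_j^{(2)}\big).$$

We can decrease $P_i^{(1)}$ and increase the $N_{ij}$ so that all these totals are preserved. This changes $N_{ij}/N_{i1}$, unless sites $j$ and $1$ have the same ratio $E^{(1)}/E^{(2)}$. If species $i$ is not in the standardized scheme, the mean counts of the two datasets cannot reveal the change.

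#### 2.3.2 Lists are enough

A *contrast* is a vector $c\in\mathbb R^I$ with $\sum_ic_i=0$. We set

$$\vartheta_j(c)=\sum_i c_i\log\frac{N_{ij}}{N_{i1}} .$$

Contrasts are all that we can expect from the opportunistic data. Indeed, multiplying $N_{ij}$ by $\alpha_i\beta_j\ge1$ and dividing $p_i$ at site $j$ by the same factor affects neither the data nor (O).

**Theorem 1.** *Under (1) and (O), every contrast $\vartheta_j(c)$ is identifiable from the opportunistic lists. It has a consistent estimator that uses no knowledge of $K$ or of the measures $\mu_j$.*

The idea is as follows. At site $j$, the largest possible value of $\lambda_i/\lambda_{i'}$ is

$$\rho_j^*=\frac{N_{ij}}{N_{i'j}}\,\max_{u\in K}\frac{u_i}{u_{i'}} , \tag{2}$$

so that $\vartheta_j(e_i-e_{i'})=\log(\rho_j^*/\rho_1^*)$. The ratio $\lambda_i/\lambda_{i'}$ is never observed, but its high moments can be estimated. This argument uses very long lists and can give slow rates. We now show when short lists suffice.

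### 2.4 Estimation via determinants

For $m\ge1$, let $\mathcal X_m=\{x\in\mathbb N^I:|x|=m\}$. Write $(X)_x=\prod_iX_i(X_i-1)\cdots(X_i-x_i+1)$. The *co-occurrence matrix* of degree $m$ at site $j$ and its expectation are

$$\widehat M_j(x,y)=\frac1n\sum_{v\text{ at }j}(X_v)_{x+y},\qquad M_j(x,y)=\int\lambda^{x+y}\,d\mu_j,\qquad x,y\in\mathcal X_m .$$

For $m=1$, this matrix counts the pairs of records made during the same visit. We denote by $M_j[B]$ the principal submatrix indexed by $B\subset\mathcal X_m$.

In this section we only need a consequence of (O).

> **(O$_m$)** The space $\mathcal I_m$ of homogeneous polynomials of degree $m$ that vanish on $K_j$ is the same for all $j$.

Call $B\subset\mathcal X_m$ a *basis* if it is a maximal set such that the monomials $u^x$, $x\in B$, are linearly independent on $K_j$. Under (O$_m$), the collection $\mathcal B_m$ of bases does not depend on $j$. We define

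$$\sigma(B)=\sum_{x\in B}x,\qquad \mathcal C_m=\operatorname{span}\{\sigma(B)-\sigma(B'):B,B'\in\mathcal B_m\}.$$

The elements of $\mathcal C_m$ are contrasts. In algebraic geometry, the convex hull of the $\sigma(B)$ is known as a state polytope (Bayer and Morrison, 1988).

Neither the degree nor the bases need to be known. For each degree, keep the sets $B$ of largest cardinality among those with $\min_j\det\widehat M_j[B]>n^{-1/4}$. Given $c$, select the smallest degree at which the retained sets admit weights $w_B$ with

$$\sum_Bw_B=0,\qquad\sum_Bw_B\,\sigma(B)=c .$$

Take the weights of least Euclidean norm, and set

$$\widehat\vartheta_j(c)=\frac12\sum_Bw_B\log\frac{\det\widehat M_j[B]}{\det\widehat M_1[B]} . \tag{3}$$

If no degree qualifies, set $\widehat\vartheta_j(c)=0$.

**Theorem 2.** *Assume (1) and (O$_m$).*

*(i) There are positive numbers $P_B$, which do not depend on the site, and $E_j$, which do not depend on the basis, such that*

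$$\det M_j[B]=\Big(\prod_iN_{ij}^{\,2\sigma_i(B)}\Big)\,P_B\,E_j\qquad\text{for all }B\in\mathcal B_m\text{ and all }j. \tag{4}$$

*(ii) For every $c\in\mathcal C_m$, the variable $\sqrt n\,\big(\widehat\vartheta_j(c)-\vartheta_j(c)\big)$ converges in law to a centered Gaussian.*

Formula (4) is the product model of Giraud et al., with bases in place of species and determinants in place of counts. The behavior of the observers at site $j$, which is an infinite-dimensional nuisance parameter, enters only through the number $E_j$.

## 3 Theoretical gain of keeping the visits apart

### 3.1 Optimal rates

Under (O), the spaces $\mathcal C_m$ increase with $m$ (Lemma 5). They are therefore equal, for $m$ large, to a space $\mathcal C(K)$.

To compare estimators uniformly, we make overlap quantitative. Fix $\Gamma\ge2I$. Let $\nu$ be a probability measure on the simplex whose support $K$ lies in $\{\min_iu_i\ge1/\Gamma\}$. Let $\mathcal M(\nu)$ be the set of parameters such that, at every site,

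$$\Gamma^{-1}\le N_{ij}\le\Gamma,\qquad \Gamma^{-1}\le q\le1\quad\mu_j\text{-a.e.},\qquad\Gamma^{-1}\nu\le\nu_j\le\Gamma\nu .$$

For a fixed site $j\ne1$, the minimax risk based on the opportunistic lists is

$$R_n(\nu,c)=\inf_{\widehat\vartheta}\ \sup_{\mathcal M(\nu)}\mathbf E\,\big|\widehat\vartheta-\vartheta_j(c)\big| .$$

The estimators in this infimum may depend on $\nu$. We put $\ell_n=\log\log n/\log n$.

**Theorem 3.** *Let $c\neq0$ be a contrast. As $n\to\infty$, with $I$, $J$ and $\Gamma$ fixed, the following hold.*

*(a) If $c\in\mathcal C(K)$, then $R_n(\nu,c)\asymp n^{-1/2}$. The estimator (3), truncated to the range of $\vartheta_j(c)$, attains this rate.*

*(b) If $c\notin\mathcal C(K)$, then $\sqrt n\,R_n(\nu,c)\to\infty$.*

*(c) If $\nu$ dominates a positive multiple of Lebesgue measure on a nonempty open subset of the simplex, then $R_n(\nu,c)\ge n^{-C/\log\log n}$ for some $C$ and all large $n$. If $\nu$ is uniform on a convex set with nonempty interior in the simplex, then $R_n(\nu,c)\asymp\ell_n^2$.*

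*(d) We have $\sup_\nu R_n(\nu,c)\asymp\ell_n$. An estimator that does not depend on $\nu$ attains this rate.*

Parts (a) and (b) hold for every $\nu$. The parametric rate is thus governed by the polynomial relations among the profiles, and the determinants reach it whenever any method can. Part (d) shows that bounded changes in observer preferences, however large the bound, leave no irreducible bias. Without polynomial relations, however, the bias may be removable only at a very slow rate.

### 3.2 Variance reduction and species outside the standardized scheme

We now add standardized counts $X_{ij0}$, independent of each other and of the lists. They are Poisson with means $\lambda_{ij0}=N_{ij}P_{i0}E_{j0}$. The ratios $\widetilde E_{j0}=E_{j0}/E_{10}>0$ are known, and the $P_{i0}\ge0$ are not all zero. We write

$$\theta_{ij}=\vartheta_j(e_i-e_1),\qquad a_{ij}=\frac{P_{i0}N_{ij}}{\sum_lP_{l0}N_{lj}} .$$

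**Corollary 4.** *Assume (1) and (O). Let $\widehat\theta$ be a consistent estimator of $\theta$ computed from the lists.*

*(i) The relative abundance of every species is identifiable, even if $P_{i0}=0$, through*

$$\frac{N_{ij}}{N_{i1}}=\frac{e^{\theta_{ij}}}{\widetilde E_{j0}}\;\frac{\sum_l\lambda_{lj0}}{\sum_le^{\theta_{lj}}\lambda_{l10}} . \tag{5}$$

*(ii) Suppose that the shares $a_{l1}$ at the reference site are known and that $P_{i0}>0$. Consider the two estimators of the abundance index $N_{ij}P_{i0}E_{10}$ given by*

$$\widehat N^0_{ij}=\frac{X_{ij0}}{\widetilde E_{j0}},\qquad \widehat N_{ij}=\frac{a_{i1}e^{\widehat\theta_{ij}}}{\sum_la_{l1}e^{\widehat\theta_{lj}}}\times\frac{\sum_lX_{lj0}}{\widetilde E_{j0}} .$$

*As $n\to\infty$ with the standardized effort fixed, the bias of $\widehat N_{ij}$ tends to zero and*

$$\frac{\operatorname{var}(\widehat N_{ij})}{\operatorname{var}(\widehat N^0_{ij})}\longrightarrow\frac{P_{i0}N_{ij}}{\sum_lP_{l0}N_{lj}} .$$

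This is exactly the factor that Giraud et al. obtain under the product assumption. The condition in (ii) is the counterpart of their simplifying assumption that the ratios $P_{i0}/P_{i1}$ are known, which reveals the shares in their limit. Without this simplification, the opportunistic means in their model determine $\theta$ and nothing more about the abundances. Hidden types therefore cause no loss in the limit, and Theorem 3 gives the speed at which the limit is approached.

The lower bounds in Theorem 3(c) and (d) are proved by changing the abundance of a single species. If that species is outside the standardized scheme, they also apply to its log relative abundance, whatever the size of the survey.

## 4 Illustration

### 4.1 A shift in observer preferences

Consider three species with constant abundances over two years. There are two habitats, with profiles proportional to $(4,1,2)$ and $(1,4,2)$, and all visits have the same intensity. The first habitat receives 80% of the visits in year 1 and 20% in year 2. Up to factors that do not depend on the year, we obtain the following values, with $m=1$.

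| Year | Expected totals | $\det M_j[\{1,3\}]$ | $\det M_j[\{2,3\}]$ |
|---|---|---|---|
| 1 | $(3.4,\ 1.6,\ 2)$ | $5.76$ | $5.76$ |
| 2 | $(1.6,\ 3.4,\ 2)$ | $5.76$ | $5.76$ |

The product model concludes that species 1 has declined by 78% relative to species 2, since $(1.6/3.4)^2\approx0.22$. Formula (4) gives the correct answer:

$$\frac{N_{12}/N_{11}}{N_{22}/N_{21}}=\left(\frac{\det M_2[\{1,3\}]\ \det M_1[\{2,3\}]}{\det M_2[\{2,3\}]\ \det M_1[\{1,3\}]}\right)^{1/2}=1 .$$

### 4.2 The three examples

**Example 1.** *For any number $H$ of types, $\mathcal C_H$ contains all contrasts.*

Let $u^{(1)},\dots,u^{(H)}$ be the profiles and let $t\perp\mathcal C_H$. Fix $i\ne i'$ and put $\rho_h=u_i^{(h)}/u_{i'}^{(h)}$. The polynomial $f(u)=\prod_h(u_i-\rho_hu_{i'})$ vanishes on $K$. By Lemma 5, so does $f(e^tu)$. Multiplication by $e^{t_i-t_{i'}}$ therefore maps the finite set $\{\rho_h\}$ into itself, which forces $t_i=t_{i'}$. Hence $t$ is constant, as required.

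For almost every choice of profiles, any degree $m$ with $\binom{I+m-1}{m}>H$ suffices. Indeed, for each set $B$ of $H$ monomials, $\det\big((u^{(h)})^x\big)_{x\in B,\,h\le H}$ is a nonzero polynomial in the profiles. Almost surely, every such set is then a basis, and exchanging one monomial shows that $x-y\in\mathcal C_m$ for all $x,y\in\mathcal X_m$. With the 34 species studied by Giraud et al., pairs of records handle up to 33 generic types, and quadruples handle up to 594.

**Example 2.** Assume that all maximal minors of $P$ are nonzero. Let $\nu$ be the law of the profile when $\tau/|\tau|$ has a density bounded below on some open set, and take $\Gamma$ large enough. *Then every nonzero contrast has the rate $n^{-1/2}$ if $H<I$, and none has a polynomial rate if $H\ge I$.*

If $H<I$, every set of $H$ species is a basis in degree one, so $\mathcal C_1$ contains all contrasts. If $H\ge I$, the map from $\tau/|\tau|$ to $u$ is a submersion, so Theorem 3(c) applies.

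When $H<I$, condition (O$_1$) only requires that the possible vectors $\tau$ span $\mathbb R^H$ at each site. Theorem 2 thus applies even when the sets $K_j$ are disjoint.

**Example 3.** *The space $\mathcal C(K)$ is spanned by the integer contrasts $c$ with $\sum_ic_i\beta_i=0$.*

Exponentials with distinct exponents are linearly independent on an open set. A basis therefore contains exactly one point of each fiber of the map $x\mapsto\sum_ix_i\beta_i$ on $\mathcal X_m$. Hence $\mathcal C_m$ is spanned by the differences within fibers, which gives the claim.

For almost every $\beta$ we obtain $\mathcal C(K)=\{0\}$. A single unmeasured log-linear covariate with an unknown, site-dependent law is thus harder to correct than any finite number of hidden types.

## 5 Discussion

### 5.1 Overview

Summed counts confound a change in abundance with a change in the habits of observers. Under overlap, lists separate the two. A change in habits alters the weights of the profiles, whereas a change in abundance rescales the set on which the vectors $\lambda$ lie. Polynomial relations on this set reveal the rescaling at the parametric rate, and Theorem 3 shows that nothing else does.

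This has two practical consequences. Databases should preserve visit identifiers. It can also be useful to record species that are not of direct interest: in Example 2, raising their number above the number of habitats turns a slower-than-polynomial rate into $n^{-1/2}$.

### 5.2 Limitations and extensions

Overlap is a real restriction. It fails if the habitat preferences of the species themselves change between sites, or if a visit type is missing from a site. The weaker condition (O$_m$) may survive the loss of a type. For finite mixtures with missing types, see Song et al. (2020). Overlap also does not contain the averaged condition of Giraud et al., under which the interactions between species and visits cancel within each site.

Model (1) excludes flocks. This restriction can be lifted in Example 2 when $I\ge2H+1$, the maximal minors of $P$ are nonzero, and $\Sigma_j=\int\tau\tau^{\mathsf T}d\mu_j$ is finite and invertible. Suppose only that the counts have conditional means $N_{ij}p_i$ and that distinct species are conditionally uncorrelated. The off-diagonal entries of $\widehat M_j$ in degree one remain consistent. For disjoint sets $B,B'$ of $H$ species, the minor with rows $B$ and columns $B'$ uses only these entries, and it equals

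$$\Big(\prod_{i\in B\cup B'}N_{ij}\Big)\det P_{B}\,\det P_{B'}\,\det\Sigma_j ,$$

where $P_B$ here denotes the rows $B$ of $P$. Exchanging one species of $B$ gives consistent estimators of all contrasts.

Finally, our results are asymptotic, with $I$ and $J$ fixed. We have not optimized the constants, the weights in (3) or the selection threshold, and we have not tested the estimators on field data. The determinants will be imprecise when some types are rare or have nearly dependent profiles.

## A Mathematical proofs

The letters $C$ and $\kappa$ denote positive constants that may change from line to line and do not depend on $n$.

Put $\varphi_x(\lambda)=e^{-|\lambda|}\lambda^x/x!$, with $x!=\prod_ix_i!$. By the marking theorem, the numbers of visits to site $j$ that produce the lists $x\neq0$ are independent Poisson variables. Their means are $n\pi(x)$, where $\pi(x)=\int\varphi_x(\lambda)\,d\mu_j$. These numbers constitute the data at site $j$.

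For a polynomial $h$ with $h(0)=0$, the statistic $n^{-1}\sum_vh(X_v)$ is distributed as an average of $n$ i.i.d. variables. Its mean and variance are

$$\int\mathbf E[h(X)\mid p]\,d\mu_j\qquad\text{and}\qquad\frac1n\int\mathbf E[h(X)^2\mid p]\,d\mu_j . \tag{6}$$

We also use the identity $\mathbf E[(X)_x\mid p]=\lambda^x$.

### A.1 Proof of Theorem 1

By linearity, it is enough to treat $c=e_i-e_{i'}$. Put $\rho=\lambda_i/\lambda_{i'}$. For integers $s,L\ge1$ and a real number $b\ge\max(1,\max_jN_{i'j})$, define

$$\psi_s(X)=(X_i)_s\,b^{-s}\sum_{k=0}^L\binom{s+k-1}{k}\sum_{l=0}^k\binom kl(-b)^{-l}(X_{i'})_l,\qquad\widehat\Psi_{j,s}=\frac1n\sum_{v\text{ at }j}\psi_s(X_v).$$

Given $p$, let $G$ be the number of failures before the $s$-th success in Bernoulli trials with success probability $\lambda_{i'}/b$. Then

$$\mathbf E[\psi_s(X)\mid p]=\lambda_i^sb^{-s}\sum_{k=0}^L\binom{s+k-1}{k}\Big(1-\frac{\lambda_{i'}}b\Big)^k=\rho^s\,\mathbf P(G\le L). \tag{7}$$

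Let $d=s+L$. We have

$$|\psi_s(X)|\le X_i^s\binom{s+L}{L}(1+X_{i'})^L\le(2+2|X|)^d .$$

Since $z^{2d}\le(2d)^{2d}e^z$ for $z\ge0$, and $\mathbf E[e^{|X|}\mid p]$ is bounded, (6) gives

$$\operatorname{var}(\widehat\Psi_{j,s})\le C(4d)^{2d}/n . \tag{8}$$

Take $s=b=\lceil(\log n)^{1/4}\rceil$ and $L=s^3$. The condition on $b$ holds for large $n$. By (2) and (7), $\mathbf E\widehat\Psi_{j,s}\le C(\rho_j^*)^s$.

Conversely, fix $\varepsilon>0$. By (O), there is $\eta>0$ such that the set $\{\rho>e^{-\varepsilon}\rho_j^*,\ \lambda_{i'}\ge\eta\}$ has positive $\mu_j$-measure. On this set, Markov's inequality gives $\mathbf P(G>L)\le sb/(\eta L)$, which tends to zero. Hence $\mathbf E\widehat\Psi_{j,s}\ge\kappa(e^{-\varepsilon}\rho_j^*)^s$ for large $n$.

It follows that $s^{-1}\log\mathbf E\widehat\Psi_{j,s}\to\log\rho_j^*$. In particular, $\mathbf E\widehat\Psi_{j,s}=n^{o(1)}$. The bound (8) is $n^{-1+o(1)}$, so $\widehat\Psi_{j,s}/\mathbf E\widehat\Psi_{j,s}\to1$ in probability. Therefore

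$$\frac1s\log\frac{\widehat\Psi_{j,s}}{\widehat\Psi_{1,s}} , \tag{9}$$

set to zero when undefined, converges in probability to $\log(\rho_j^*/\rho_1^*)=\vartheta_j(c)$. Parameters with the same list intensities $\pi$ give the same law for every $n$, so consistency implies identifiability. ∎

### A.2 Proof of Theorem 2

Identify a homogeneous polynomial of degree $m$ with its coefficient vector in $\mathbb R^{\mathcal X_m}$. The span of the vectors $(u^x)_{x\in\mathcal X_m}$, $u\in K_j$, is then $V=\mathcal I_m^\perp$. It does not depend on $j$.

Let $r=\dim V$, and let $W$ be a matrix whose $r$ columns form a basis of $V$. Write $W_B$ for its rows indexed by $B$. A set $B$ belongs to $\mathcal B_m$ if and only if it has $r$ elements and $\det W_B\ne0$. Let $D(t)$ be the diagonal matrix with entries $e^{\langle t,x\rangle}$, $x\in\mathcal X_m$.

*(i)* For $u\in K_j$, write $(u^x)_x=W\xi(u)$, with $\xi$ continuous. With $D_j=D\big((\log N_{ij})_i\big)$, we have

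$$M_j=D_jW\Sigma_jW^{\mathsf T}D_j,\qquad\Sigma_j=\int q^{2m}\,\xi(u)\xi(u)^{\mathsf T}d\mu_j . \tag{10}$$

If $z^{\mathsf T}\Sigma_jz=0$, then $z^{\mathsf T}\xi$ vanishes $\nu_j$-almost everywhere, and hence on $K_j$. The vectors $\xi(u)$, $u\in K_j$, span $\mathbb R^r$, so $z=0$. Thus $\Sigma_j$ is positive definite.

For any set $B$ with $r$ elements, (10) gives

$$\det M_j[B]=\Big(\prod_iN_{ij}^{\,2\sigma_i(B)}\Big)(\det W_B)^2\det\Sigma_j .$$

This is (4), with $P_B=(\det W_B)^2$ and $E_j=\det\Sigma_j$. The minor vanishes if $B$ is not a basis, and all larger minors vanish.

*(ii)* A homogeneous polynomial $f$ of degree $m'\le m$ vanishes on $K_j$ if and only if $(\sum_iu_i)^{m-m'}f$ does. So (O$_{m'}$) holds for every $m'\le m$.

Let $\Omega_n$ be the event that all entries of $\widehat M_j-M_j$, at all sites and in all degrees $m'\le m$, are at most $\kappa n^{-1/4}$ in absolute value. By (6) and Chebyshev's inequality, $\mathbf P(\Omega_n^c)=O(n^{-1/2})$. For $\kappa$ small enough, every empirical principal minor is within $n^{-1/4}$ of its true value on $\Omega_n$. By (i), for large $n$, the retained sets in each degree $m'\le m$ are then exactly the bases.

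On $\Omega_n$, the selected degree is therefore the smallest $m'$ with $c\in\mathcal C_{m'}$, and the weights are deterministic. The estimator (3) coincides there with a fixed function of $(\widehat M_1,\widehat M_j)$, which is smooth near $(M_1,M_j)$. By (4), its value at that point is

$$\sum_Bw_B\sum_i\sigma_i(B)\log\frac{N_{ij}}{N_{i1}}+\frac12\Big(\sum_Bw_B\Big)\log\frac{E_j}{E_1}=\vartheta_j(c).$$

The central limit theorem and the delta method conclude the proof. ∎

The next lemma describes the directions that the determinants do not detect.

**Lemma 5.** *Under (O), a vector $t\in\mathbb R^I$ is orthogonal to $\mathcal C_m$ if and only if $f(e^t\,\cdot)\in\mathcal I_m$ for every $f\in\mathcal I_m$. Moreover, $\mathcal C_m\subset\mathcal C_{m+1}$.*

*Proof.* The coefficient vector of $f(e^t\,\cdot)$ is $D(t)f$. Since $D(t)$ is symmetric and invertible, it preserves $\mathcal I_m$ if and only if $D(t)V=V$.

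Two matrices of the same size and of full column rank have the same range if and only if their maximal minors are proportional. The maximal minors of $D(t)W$ are $e^{\langle t,\sigma(B)\rangle}\det W_B$. So $D(t)V=V$ if and only if $\langle t,\sigma(B)\rangle$ is constant on $\mathcal B_m$. This proves the first claim.

Now let $t\perp\mathcal C_{m+1}$ and $f\in\mathcal I_m$. Applying the first claim to $(\sum_iu_i)f$ gives $|e^tu|\,f(e^tu)=0$ on $K$. Hence $f(e^t\,\cdot)\in\mathcal I_m$, and so $t\perp\mathcal C_m$. ∎

### A.3 Proof of Theorem 3(a) and (b)

**Upper bound.** Choose $m$ with $c\in\mathcal C_m$. On $\mathcal M(\nu)$, we have

$$\Sigma_j\succeq\Gamma^{-2m-1}\int\xi\xi^{\mathsf T}d\nu\succ0 ,$$

and similarly in lower degrees. The minors indexed by bases are therefore bounded below uniformly. The moments in (6) are bounded above uniformly.

The argument of A.2 is thus uniform over the class. On $\Omega_n$, the error is at most $C(\|\widehat M_1-M_1\|+\|\widehat M_j-M_j\|)$, whose expectation is $O(n^{-1/2})$. On $\Omega_n^c$, which has probability $O(n^{-1/2})$, the truncated estimator has bounded error.

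**A two-point bound.** Suppose that two parameters of $\mathcal M(\nu)$ differ only at site $j$, with list intensities $\pi$ and $\pi'$, and that their contrasts differ by $\Delta$. Let $\mathrm{TV}$ be the total variation distance between the two laws of the data. Le Cam's inequalities (Tsybakov, 2009, Chapter 2) and the formula for the Hellinger affinity of Poisson laws give

$$R_n\ge\frac{|\Delta|}2(1-\mathrm{TV})\ge\frac{|\Delta|}4\exp\Big(-n\sum_{x\ne0}\big(\sqrt{\pi(x)}-\sqrt{\pi'(x)}\big)^2\Big). \tag{11}$$

Let $\mu$ be the law of $qu$, where $u\sim\nu$ and $q$ is independent and uniform on $[1/2,1]$. As base parameter, take all abundances equal to 1 and the measure $\mu$ at every site. Fix $t\in\mathbb R^I$ and a bounded measurable function $g$. At site $j$, replace the abundances by $e^{\delta t}$ and the measure by $(1-\delta g)\mu$. For small $\delta$, this parameter lies in $\mathcal M(\nu)$. Its contrast is $\delta\langle c,t\rangle$, and its list intensity is

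$$\pi_\delta(x)=\int\varphi_x(e^{\delta t}p)\,(1-\delta g(p))\,d\mu(p).$$

Denote by a dot the derivative in $\delta$. For small $\delta$,

$$|\dot\pi_\delta(x)|\le C(1+|x|)\,\pi_\delta(x),\qquad0<\pi_\delta(x)\le C^{|x|}/x! .$$

By dominated convergence, $F(\delta)=\sum_{x\ne0}\dot\pi_\delta(x)^2/\pi_\delta(x)$ is finite and continuous near 0. The Cauchy–Schwarz inequality gives

$$\sum_{x\ne0}\big(\sqrt{\pi_\delta(x)}-\sqrt{\pi_0(x)}\big)^2\le\frac\delta4\int_0^\delta F .$$

Taking $\delta=\alpha/\sqrt n$ in (11), we obtain for every $\alpha>0$

$$\liminf_n\sqrt n\,R_n\ge\frac{\alpha\,|\langle c,t\rangle|}4\,e^{-\alpha^2F(0)/4}. \tag{12}$$

The choice $t=c$ and $g=0$ completes the proof of (a).

**Vanishing information.** Let $c\notin\mathcal C(K)$. Choose $t\perp\mathcal C(K)$ with $\langle c,t\rangle\ne0$. In the space $L^2(\pi_0)$ on $\mathbb N^I\setminus\{0\}$, we have $F(0)=\|S-Tg\|^2$, where

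$$S(x)=\frac1{\pi_0(x)}\,\frac{d}{d\delta}\Big|_{\delta=0}\int\varphi_x(e^{\delta t}p)\,d\mu,\qquad Tg(x)=\frac1{\pi_0(x)}\int\varphi_x(p)\,g(p)\,d\mu .$$

We claim that $S$ lies in the closure of the linear space $\{Tg:g\text{ bounded}\}$. Let $f\in L^2(\pi_0)$ be orthogonal to this space. We must show that $\langle f,S\rangle=0$.

Since $\pi_0$ is finite, $f\in L^1(\pi_0)$. By Fubini's theorem, the series $\sum_xf(x)\varphi_x(p)$ converges absolutely and vanishes for $\mu$-almost every $p$. Introduce the homogeneous polynomials

$$f_m(u)=\sum_{|x|=m}f(x)\,u^x/x! .$$

For $\nu$-almost every $u$, the power series $\sum_{m\ge1}q^mf_m(u)$ converges and vanishes for almost every $q\in[1/2,1]$. All its coefficients are therefore zero. By continuity, $f_m\in\mathcal I_m$ for every $m$.

Lemma 5, applied to $\delta t$, now shows that $f_m(e^{\delta t}u)=0$ for all $u\in K$ and all $\delta$. Hence

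$$\sum_{|x|=m}f(x)\int\varphi_x(e^{\delta t}p)\,d\mu=\int e^{-|e^{\delta t}p|}\,q^mf_m(e^{\delta t}u)\,d\mu=0 .$$

Differentiating at $\delta=0$ gives $\sum_{|x|=m}f(x)S(x)\pi_0(x)=0$. Since $f$ and $S$ are in $L^2(\pi_0)$, we may sum over $m$, and the claim follows.

For any $\alpha$, we can thus choose $g$ with $F(0)\le\alpha^{-2}$. The right-hand side of (12) is then at least $\alpha|\langle c,t\rangle|e^{-1/4}/4$. Letting $\alpha\to\infty$ proves (b). ∎

### A.4 Lower bounds in Theorem 3(c) and (d)

Choose $i$ with $c_i\ne0$, and put

$$\Phi_\delta(u)=\frac{e^{\delta e_i}u}{|e^{\delta e_i}u|} .$$

These maps form a flow on the simplex, along which each coordinate moves at speed at most 1. Let $m$ be the smallest positive integer with $m!\ge n$, so that $m\asymp1/\ell_n$.

**Lemma 6.** *Let $0<\delta\le1/2$. Suppose that every polynomial $f$ of degree at most $m$ satisfies*

$$\Big|\int(f\circ\Phi_\delta-f)\,d\nu\Big|\le\frac12\int|f|\,d\nu . \tag{13}$$

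*Then $R_n(\nu,c)\ge|c_i|\,\delta/4$.*

*Proof.* By the Hahn–Banach theorem in $L^1(\nu)$, there is a function $g$ with $|g|\le1/2$ such that

$$\int f\circ\Phi_\delta\,d\nu=\int f\,(1+g)\,d\nu$$

for all these polynomials. In particular, $(1+g)\nu$ is a probability measure. Consider two parameters that agree outside site $j$.

- In the first, site $j$ has abundances 1, profile measure $(1+g)\nu$ and intensity $q=1/2$.
- In the second, it has abundances $e^{\delta e_i}$, profile measure $\nu$ and intensity $q=1/(2|e^{\delta e_i}u|)$.

Both belong to $\mathcal M(\nu)$, because $\Gamma\ge4$. We have $\lambda=u/2$ in the first case and $\lambda=\Phi_\delta(u)/2$ in the second. As $|\lambda|=1/2$ in both, the list intensities agree for $|x|\le m$.

The total variation distance is thus at most the sum of the expected numbers of lists with more than $m$ records:

$$\mathrm{TV}\le2n\,\frac{2^{-(m+1)}}{(m+1)!}\le\frac12 .$$

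The first inequality in (11) concludes the proof. ∎

We use $u_1,\dots,u_{I-1}$ as coordinates on the simplex. We need two facts about polynomials $f$ of degree at most $m\geq 1$.

First, for a cube $Q$ and a bounded set $U$, there is $A\ge e$ such that

$$\sup_U\big(|f|+\|\nabla f\|\big)\le A^m\int_Q|f| . \tag{14}$$

To see this, expand $f$ in the tensor Legendre basis of $Q$. The number of terms is polynomial in $m$. Each coefficient is at most $\int_Q|f|$ times a polynomial in $m$. The basis functions and their gradients grow at most exponentially in $m$ on $U$.

Second, on a convex body $K$, Markov's inequality holds in $L^1$ (Ditzian, 1992): there is a constant $C_K$ such that

$$\int_K|\partial_lf|\le C_K\,m^2\int_K|f|\qquad\text{for every coordinate }l. \tag{15}$$

**First part of (c).** Take a cube on which $\nu$ dominates a multiple of Lebesgue measure, and let $U$ be the simplex. By (14), the left-hand side of (13) is at most $C\delta A^m\int|f|\,d\nu$. Lemma 6 applies with $\delta=\kappa A^{-m}$, and gives $R_n\ge n^{-C/\log\log n}$ for large $n$.

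**Second part of (c).** Taylor's formula and repeated use of (15) give

$$\int|f\circ\Phi_\delta-f|\,d\nu\le\sum_{x\in\mathbb N^{I-1}\setminus\{0\}}\frac{\delta^{|x|}}{x!}\int|\partial^xf|\,d\nu\le\big(e^{(I-1)C_K\delta m^2}-1\big)\int|f|\,d\nu .$$

Lemma 6 applies with $\delta=\kappa/m^2$, and gives $R_n\ge\kappa\ell_n^2$.

**Part (d).** Let $u_0$ be the center of the simplex. The point $\Phi_z(u_0)$ has $i$-th coordinate $y(z)=e^z/(e^z+I-1)$, and its other coordinates equal $(1-y(z))/(I-1)$. Thus $\bar f(z)=f(\Phi_z(u_0))$ is a polynomial of degree at most $m$ in $y(z)$. Since $0<y'\le1$, the one-dimensional case of (14) gives

$$\sup_{\mathbb R}|\bar f|\le A^m\int_{-1/4}^{1/4}|\bar f|\,dz .$$

Put $\gamma=4m\log A\ge4$ and $h(z)=e^{-\gamma|z|}\mathbf 1_{\{|z|\le1/2\}}$. The last inequality implies

$$\sup_{\mathbb R}|\bar f|\le e^{\gamma/2}\int|\bar f|\,h .$$

Let $\nu$ be the law of $\Phi_Z(u_0)$, where $Z$ has density proportional to $h$. All coordinates are at least $1/(2I)$ on its support, so $\nu$ is admissible.

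Take $\delta=1/(5\gamma)$. On $[-1/2+\delta,1/2]$, we have $|h(z-\delta)-h(z)|\le(e^{1/5}-1)h(z)$. Elsewhere, this difference is supported on two intervals of length $\delta$, where it is at most $e^{1/5}e^{-\gamma/2}$. Therefore

$$\Big|\int\bar f(z)\big(h(z-\delta)-h(z)\big)dz\Big|\le\big(e^{1/5}-1+2\delta e^{1/5}\big)\int|\bar f|\,h\le\frac12\int|\bar f|\,h .$$

This is (13). Lemma 6 gives $\sup_\nu R_n\ge\kappa/m$, which is of order $\ell_n$. ∎

### A.5 Upper bounds in Theorem 3(c) and (d)

We again take $c=e_i-e_{i'}$ and use the statistics of A.1, now with $b=\Gamma$. All estimators are truncated to the range of the contrast.

**Estimating the moments.** On $\mathcal M(\nu)$, we have $\Gamma^{-3}\le\rho\le\Gamma^3$, and the success probability of $G$ is at least $\Gamma^{-4}$. For $\zeta=1+\Gamma^{-4}/2$, the generating function of $G$ satisfies $\mathbf E\zeta^G\le2^s$. By (7), the bias of $\widehat\Psi_{j,s}$ as an estimator of $\int\rho^sd\mu_j$ is therefore at most $\Gamma(2\Gamma^3)^s\zeta^{-L}$.

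Fix $A\ge2$. Take $L=C_1m$, where the integer $C_1$ is so large that this bias is at most $A^{-m}/2$ whenever $1\le s\le m$. Then take $m=\lfloor\kappa/\ell_n\rfloor$, with $\kappa$ so small that the bound (8) is $O(n^{-1/2})$. By Chebyshev's inequality and a union bound,

$$\Big|\widehat\Psi_{j,s}-\int\rho^s\,d\mu_j\Big|<A^{-m}\qquad\text{for all }1\le s\le m\text{ and all }j, \tag{16}$$

except on an event of probability at most $n^{-1/2+o(1)}$. This holds uniformly in $\nu$ and over $\mathcal M(\nu)$. The exceptional event contributes negligibly to the risks below.

**Part (d).** Take $A=2\Gamma^4$. Since $\int\rho^md\mu_j\ge\Gamma^{-3m-1}$, the relative error of $\widehat\Psi_{j,m}$ is at most $1/2$ under (16). Moreover,

$$\int\rho^m\,d\mu_j=\Big(\frac{N_{ij}}{N_{i'j}}\Big)^m\int\Big(\frac{u_i}{u_{i'}}\Big)^md\nu_j ,$$

and the last integral varies between sites by a factor of at most $\Gamma^2$. The estimator (9) with $s=m$ therefore has error at most $\log(3\Gamma^2)/m=O(\ell_n)$.

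**Part (c).** Let $\nu$ be uniform on the convex body $K$. We show that, for $A$ large enough, any two parameters of $\mathcal M(\nu)$ that satisfy (16) have endpoints $\rho_j^*$ within $C/m^2$ of each other. It then suffices to estimate $\rho_j^*$ by the infimum $\widehat\rho_j^*$ of the compatible endpoints, and $\vartheta_j(c)$ by $\log(\widehat\rho_j^*/\widehat\rho_1^*)$.

Let $\rho^*>\rho'$ be the two endpoints at site $j$, and let $\mu_j$ and $\mu_j'$ be the corresponding measures. Put $y=1-\rho/\rho^*$. Under the first parameter, $y$ is a function of $u$ that does not depend on the abundances. Let $V(\varepsilon)=\nu(y\le\varepsilon)$.

In the coordinates $(u_l/u_{i'})_{l\ne i'}$, the set $K$ is still a convex body, the density of $\nu$ is bounded above and below, and $y$ is affine with minimum 0. A homothety centered at a minimizer gives

$$V(\alpha\varepsilon)\le C\alpha^{I-1}V(\varepsilon)\qquad\text{for all }\alpha\ge1,\ \varepsilon>0 . \tag{17}$$

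Since $V(1)=1$, it follows that $V(\varepsilon)\ge\kappa\varepsilon^{I-1}$ for $\varepsilon\le1$.

Let $k=\lfloor m/(I+1)\rfloor$, and let $T_k$ be the Chebyshev polynomial. The polynomial

$$F_k(y)=\frac{1-T_k(1-y)}{k^2y}$$

has degree $k-1$. For $1-y=\cos\phi$, it equals $\sin^2(k\phi/2)/\big(k^2\sin^2(\phi/2)\big)$. Hence $0\le F_k(y)\le\min\{1,2/(k^2y)\}$ on $[0,1]$, and $F_k\ge1/2$ on $[0,k^{-2}]$. These bounds, a dyadic decomposition and (17) give

$$\int F_k^{I+1}d\nu\ge\kappa V(k^{-2}),\qquad\int yF_k^{I+1}d\nu\le Ck^{-2}\sum_{l\ge0}2^{-lI}\,V(2^lk^{-2})\le Ck^{-2}V(k^{-2}).$$

Consider the polynomial

$$g(\rho)=\rho\,(\rho-\rho')\,F_k(1-\rho/\rho^*)^{I+1}.$$

It has degree at most $m$ and no constant term. The sum of the absolute values of its coefficients is at most $A_0^m$, where $A_0\geq 1$ depends only on $I$ and $\Gamma$. Take $A=2A_0$. By (16), the integrals of $g$ under the two parameters differ by at most $2^{1-m}$.

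Under the second parameter, $0<\rho\le\rho'$, so $\int g\,d\mu_j'\le0$. Under the first, $\rho-\rho'=(\rho^*-\rho')-\rho^*y$, so

$$\int g\,d\mu_j\ge\big(\kappa(\rho^*-\rho')-Ck^{-2}\big)V(k^{-2}).$$

We conclude that $\rho^*-\rho'\le Ck^{-2}+C2^{-m}k^{2(I-1)}\le C/m^2$. The risk is therefore $O(\ell_n^2)$. ∎

### A.6 Proof of Corollary 4

Put $b_j=N_{1j}/N_{11}$. Then $N_{lj}/N_{l1}=b_je^{\theta_{lj}}$, and hence

$$\lambda_{lj0}=\widetilde E_{j0}\,b_j\,e^{\theta_{lj}}\lambda_{l10}.$$

Summing over $l$ determines $b_j$ and gives (5). Its right-hand side is identifiable by Theorem 1.

The same identity shows that $a_{ij}=a_{i1}e^{\theta_{ij}}/\sum_la_{l1}e^{\theta_{lj}}$. The first factor of $\widehat N_{ij}$ lies in $[0,1]$, is independent of the second, and tends to $a_{ij}$ in probability. So $\widehat N_{ij}$ converges in $L^2$ to $a_{ij}\sum_lX_{lj0}/\widetilde E_{j0}$. This limit has mean $N_{ij}P_{i0}E_{10}$ and variance

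$$\frac{a_{ij}^2\sum_l\lambda_{lj0}}{\widetilde E_{j0}^2}=a_{ij}\,\frac{\lambda_{ij0}}{\widetilde E_{j0}^2}=a_{ij}\operatorname{var}(\widehat N_{ij}^0).\qquad\blacksquare$$
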